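# From Capped Tours to Equilibrium: Unbiased Restricted Boltzmann Machine Estimates Through Retries

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov Chain Las Vegas (Savarese, Kakodkar, and Ribeiro 2018) estimates statistics of a Restricted Boltzmann Machine (RBM) from Gibbs tours that leave a stopping set and return to it. Capping the tours at $K$ sweeps causes a bias that persists however many tours are run. We ask how much of the model can be recovered from the states that capped tours visit, and we determine the exact error exponents for both sampling and estimation. They are attained by weighting a state by the number of capped attempts needed to get from it back to the stopping set. This estimator is unbiased for every $K$. The analysis rests on a new sharp inequality: at a given spectral radius, biased random walk on a half-line has the worst return probabilities of any reversible chain, to exponential order.

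## 1 Introduction

An RBM assigns to binary vectors $\mathbf v$ (visible) and $\mathbf h$ (hidden) the probability

$$p(\mathbf v,\mathbf h)=\frac{e^{-E(\mathbf v,\mathbf h)}}{Z},\qquad E(\mathbf v,\mathbf h)=-\mathbf v^{\mathsf T}\mathbf W\mathbf h-\mathbf b^{\mathsf T}\mathbf v-\mathbf c^{\mathsf T}\mathbf h .$$

Training requires expectations under $p$, and evaluation requires the partition function $Z$. In practice one can afford many Gibbs runs in parallel, but each must be short.

Savarese, Kakodkar, and Ribeiro (2018) organize these runs as *tours*, which start and end in a stopping set built from the training data. Complete tours give unbiased estimates. Their practical estimator, MCLV-$K$, discards every tour longer than $K$ sweeps. If the tail of the tour length decays like $(1-\delta)^k$, this can leave a bias of at least $(1-\delta)^{K+o(K)}$. They remove the bias only by letting $K$ grow without bound.

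Yet a discarded tour has already reached the part of the model that the estimate undercounts. This suggests a question.

> *Given $R$ tours capped at $K$ sweeps, how well can the RBM be represented by the states they visit, and can the right weights be found without any longer run?*

**Retrying the way back.** By time reversal, capped tours undercount a state by exactly the probability that a capped run from that state reaches the stopping set. The number of attempts until such a run succeeds is therefore an unbiased weight. We call the resulting method *retried tours* (RT-$K$).

The difficulty is that return probabilities can be arbitrarily small, so the weights can have arbitrarily large variance. To bound the error, we need to know how much stationary mass can lie on states with a given, exponentially small, chance of returning in time. Our main theorem finds the optimal bound. It depends only on $\delta$, and not on the size or the weights of the RBM.

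**Contributions.**

**(1)** We show that RT-$K$ is unbiased for $Z$ and for the gradient direction at every cap $K\ge1$. Its expected work is less than twice that of uncapped tours.

**(2)** We prove a sharp large-deviation lower bound on return probabilities, valid for all finite reversible chains.

**(3)** For every $\delta$, we find the optimal exponents for sampling and estimating from the visited states, and show that RT-$K$ attains them without knowing $\delta$. For small $\delta$, it reaches the Monte Carlo rate $R^{-1/2+o(1)}$ with a cap about 23 times shorter than MCLV-$K$ needs.

## 2 RT-$K$ Estimation with Optimal Guarantees

Definition 1 describes a retried tour, and Theorem 1 proves unbiasedness. Lemma 1 reduces the error to the distribution of return probabilities, which Theorem 2 controls. Theorems 3 and 4 give the optimal rates. Proofs are in the appendix.

**Preliminaries.** Let $\pi$ be the marginal law of the hidden vector. A *sweep* samples $\mathbf v$ given $\mathbf h$, and then a new $\mathbf h$ given $\mathbf v$. The hidden states $X_0,X_1,\dots$ form a $\pi$-reversible chain with positive transition probabilities. We wish to estimate

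$$F(f)=Z\sum_x\pi(x)f(x),\qquad |f|\le1 .$$

This covers functions of $(\mathbf v,\mathbf h)$ by conditioning on $\mathbf h$.

**Tours and stopping sets.** Fix a nonempty proper set $S$ of hidden states, such as those sampled from the training examples. For a listed set $S$, one can compute $Z_S=Z\pi(S)$ and sample from $\pi(\cdot\mid S)$, because the visible units can be summed out.

A tour starts from $X_0\sim\pi(\cdot\mid S)$ and has length $\xi=\min\{t\ge1:X_t\in S\}$. By Kac's formula, its mean length is $\mu=Z/Z_S$. A *capped tour* is stopped after at most $K$ sweeps. With $\tau=\min\{t\ge0:X_t\in S\}$, define the *return probability*

$$q(x)=\mathbb P_x(\tau\le K)>0 .$$

Let $Q$ be the transition matrix restricted to $S^c$. Its spectral radius equals $\lim_k\mathbb P(\xi>k)^{1/k}$, the tail constant in Theorem 2 of Savarese et al. For $0<\delta<1$, let $\mathcal R_\delta$ be the class of all RBMs and stopping sets for which this radius is at most $1-\delta$.

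### 2.1 RT-$K$ Estimator

**Definition 1 (Retried tour).** Draw $T$ uniformly from $\{1,\dots,K\}$ and run a tour for at most $T$ sweeps.

- If $\xi\le T$, set $G=0$ and $Y=X_0$.
- Otherwise set $Y=X_T$. Launch independent runs from $Y$, each stopped at $S$ or after $K$ sweeps. Let $G\ge1$ be the index of the first run that reaches $S$.

The tour contributes $w(f)=f(X_0)+KG\,f(Y)$. From $R$ independent retried tours, form

$$\widehat F(f)=\frac{Z_S}{R}\sum_{i=1}^R w_i(f).$$

With a *retry limit* $m$, at most $m$ runs are launched and $G$ is replaced by $G_m=\min(G,m)$.

**Theorem 1 (Unbiasedness at every cap).** *For every RBM, stopping set and $K,R\ge1$, the estimator with no retry limit satisfies $\mathbb E\widehat F(f)=F(f)$. In particular, $\mathbb E\widehat F(1)=Z$. A retried tour uses fewer than $2\mu$ sweeps on average.*

The weights are nonnegative, so they also yield samples. The *RT-$K$ sampler* runs $R$ retried tours with a finite limit $m$. From each tour it accepts $X_0$ with probability $1/(1+Km)$, accepts $Y$ with probability $KG_m/(1+Km)$, and otherwise accepts nothing. It outputs the first accepted state, or the first starting state if none is accepted.

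**Lemma 1 (Finite-sample error).** *For an integer $m\ge1$, put*

$$b(m)=\sum_x\pi(x)(1-q(x))^m,\qquad V(m)=\sum_x\pi(x)\min\{1/q(x),m\}.$$

*The output of the sampler with limit $m$ is within total variation distance $b(m)+e^{-R/(1+Km)}$ of $\pi$. The estimator with any limit in $[m,\infty]$ satisfies*

$$\frac{\mathbb E|\widehat F(f)-F(f)|}{Z}\le 2b(m)+\frac{1+\sqrt{2KV(m)}}{\sqrt R}.$$

### 2.2 A Sharp Bound on Return Probabilities

For $0<\theta<1$ and $\theta\le a\le1$, define

$$g=\frac12\log\frac{1+\theta}{1-\theta},\qquad I(a)=\frac{1+a}2\log\frac{1+a}{1+\theta}+\frac{1-a}2\log\frac{1-a}{1-\theta}.$$

The function $I$ is continuous, convex and strictly increasing, with $I(\theta)=0$.

These quantities describe the walk on $\{0,1,2,\dots\}$ that steps toward $0$ with probability $(1+\theta)/2$. When killed at $0$, it has spectral radius $\sqrt{1-\theta^2}$. To exponential order, its stationary mass beyond distance $aN$ is $e^{-2gaN}$, and the chance of returning from that distance within $N$ steps is $e^{-I(a)N}$. No reversible chain does worse.

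**Theorem 2 (Biased random walk is extremal).** *Fix $0<\theta<a<1$ and $\varepsilon>0$. There is $N_0=N_0(\theta,a,\varepsilon)$ with the following property. Let $M$ be any finite chain that is reversible with respect to a positive probability vector $\nu$. Suppose that $M$ restricted to $S^c$ has spectral radius at most $\sqrt{1-\theta^2}$. Then for all $N\ge N_0$,*

$$\nu\big\{x:\ \mathbb P_x(\tau\le N)<e^{-I(a)N}\big\}\le e^{-(2ga-\varepsilon)N}.$$

For RBMs we always take $\theta=\sqrt\delta$. Apply the theorem to the half-sweep chain, which alternates between hidden and visible states. Its restriction to $S^c$ is bipartite, and the square of this restriction has $Q$ as its hidden block. Its spectral radius is therefore at most $\sqrt{1-\delta}$. With $N=2K$ we obtain, uniformly over $\mathcal R_\delta$,

$$\pi\{q<e^{-2I(a)K}\}\le e^{-4gaK+o(K)},\qquad \theta<a<1. \tag{1}$$

Theorem 2 also gives a lower bound on the probability of moving between two exponentially small sets, assuming only a spectral gap.

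**Corollary 1 (Transitions between small sets).** *Fix $\theta,a,\varepsilon$ as above, and let $N$ be large in terms of these three numbers. Suppose a finite reversible chain has second largest eigenvalue at most $\sqrt{1-\theta^2}$. If $\nu(A)\nu(B)\ge e^{-(2ga-\varepsilon)N}$, then*

$$\max_{t\le N}\mathbb P_\nu(X_0\in A,\ X_t\in B)\ge\nu(A)\nu(B)\,e^{-(I(a)+\varepsilon)N}.$$

We do not compute $N_0$. The following weaker bound has explicit constants.

**Lemma 2 (Explicit bound).** *For every model in $\mathcal R_\delta$ and every integer $1\le d\le K$,*

$$b(m)\le16\,e^{-\sqrt{8\delta Kd}}+\exp(-m6^{-d}/2).$$

Thus $b(m)\le\varepsilon$ once $m\ge2\cdot6^d\log(2/\varepsilon)$ and $K\ge\max\{d,\log^2(32/\varepsilon)/(8\delta d)\}$. With enough retries, the cap can be far below the time scale $1/\delta$ of long tours.

### 2.3 RT-$K$ Optimality

Fix $\delta\in(0,1)$ and $r>0$. Let $K\to\infty$ with $R=\lceil e^{2rK}\rceil$. All $o(K)$ terms below depend only on $\delta$ and $r$.

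**Theorem 3 (Optimal sampling from capped tours).** *Let $a_s=\max\{a\in[\theta,1]:I(a)\le r\}$. With $m=\lceil R/K^3\rceil$, the worst-case total variation error of the RT-$K$ sampler over $\mathcal R_\delta$ is*

$$e^{-4ga_sK+o(K)}=\left(\frac{1-\sqrt\delta}{1+\sqrt\delta}\right)^{2a_sK+o(K)}.$$

*No procedure that outputs a state visited by $R$ independent capped tours has a better exponent, even if it knows the model and has unlimited computation.*

**Theorem 4 (Optimal estimation from capped tours).** *Let $a_e$ be the largest $a\in[\theta,1]$ with $I(a)+2ga\le r$, or $\theta$ if there is none. With no retry limit, or with limit $R$,*

$$\sup_{\mathcal R_\delta}\ \sup_{|f|\le1}\frac{\mathbb E|\widehat F(f)-F(f)|}{Z}=e^{-\min\{r,\,4ga_e\}K+o(K)}.$$

*No estimator that learns $f$ only at states visited by $R$ independent capped tours has a better exponent, even if it knows the model and has unlimited computation.*

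The lower bound covers every reweighting of the visited states, including exact importance weights. The term $e^{-rK}$ is the Monte Carlo error $R^{-1/2}$. When the other term dominates, it is the mass that the tours fail to reach in the worst model.

## 3 Training Restricted Boltzmann Machines

### 3.1 RT-$K$ Gradient Estimates

Let $D(\mathbf h)$ be the conditional mean of $(\mathbf v\mathbf h^{\mathsf T},\mathbf v,\mathbf h)$ given $\mathbf h$, which has a closed form. Let $\bar D$ be the positive statistics of the training data. The gradient of the average log-likelihood is $\nabla\mathcal L=\bar D-\mathbb E_\pi D$. Each coordinate of $f=\bar D-D$ lies in $[-1,1]$.

**Corollary 2 (Unbiased gradient direction at a fixed cap).** *With no retry limit, for every $K,R\ge1$,*

$$\mathbb E\big[\widehat F(f)/Z_S\big]=\mu\,\nabla\mathcal L .$$

*In each coordinate, $\widehat F(f)/\widehat F(1)$ estimates $\nabla\mathcal L$ with mean absolute error at most twice the bound of Lemma 1.*

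### 3.2 Comparison Between RT-$K$ and MCLV-$K$

Consider an RBM with no interactions and one hidden unit, which is on with probability $1-\delta$. Take $S=\{0\}$. The tour length is geometric, and

$$\mathbb E[\xi\mid\xi\le K]=\frac1\delta-\frac{K(1-\delta)^K}{1-(1-\delta)^K}.$$

The MCLV-$K$ estimate of $Z$ is $Z_S$ times the average length of the completed tours. Its relative bias is therefore at least $\delta K(1-\delta)^K$ for every $R$. To reach error $R^{-1/2+o(1)}$, it needs

$$K\ge(1-o(1))\frac{\log R}{2\log(1/(1-\delta))}. \tag{2}$$

**Corollary 3 (The shortest sufficient cap).** *Let $a_*=\max\{a\in[\theta,1]:I(a)\le2ga\}$. In the setting of Theorem 4, RT-$K$ has worst-case error $R^{-1/2+o(1)}$ if and only if*

$$\lim\frac K{\log R}\ge\frac1{8ga_*}. \tag{3}$$

*As $\delta\to0$, the right side is asymptotic to $(3-2\sqrt2)/(8\delta)$. It is smaller than the constant in (2) by a factor tending to $12+8\sqrt2\approx23.3$.*

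### 3.3 Computational Complexity

Retries are independent given $Y$, so they can run simultaneously. With limit $m$, launching all of them at once takes $2K$ sequential sweeps and $O(\mu m)$ expected sweeps per tour. Launching them in $j$ batches whose sizes grow by the factor $\lceil m^{1/j}\rceil$ takes at most $(j+1)K$ sequential sweeps and $O(\mu m^{1/j})$ expected sweeps per tour. Launching them one at a time gives the work bound of Theorem 1.

The benefit is in sequential depth. On a single processor with no restriction on run length, uncapped tours are already unbiased at expected cost $\mu$.

## 4 Related Work

**Debiasing and reweighting.** Regenerative MCMC was developed by Mykland, Tierney, and Yu (1995). Couplings remove initialization bias (Glynn and Rhee 2014; Jacob, O'Leary, and Atchadé 2020) and have been used to train RBMs (Qiu, Zhang, and Wang 2020). Like uncapped tours, these methods use runs of unbounded length. RT-$K$ uses a random number of independent runs of bounded length.

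Estimating a reciprocal probability by a waiting time is classical inverse sampling (Haldane 1945). The errors of importance and rejection sampling are known to be governed by the tail of the density ratio (Chatterjee and Diaconis 2018; Block and Polyanskiy 2023; Block and Shetty 2026). Lemma 1 is a bound of that familiar kind. Theorem 2 identifies the worst possible tail when the proposal is a capped tour.

**Spectral bounds for reversible chains.** Chebyshev polynomials bound the distance between two sets in terms of their masses and the spectrum (Chung, Grigor'yan, and Yau 1996). This corresponds to the endpoint $a=1$, and gives a path without a lower bound on its probability. Lemma 2 adapts that method.

Reverse hypercontractivity does give lower bounds on transitions between small sets, but it uses a modified log-Sobolev inequality (Mossel, Oleszkiewicz, and Sen 2013). On Ramanujan graphs, comparison with a biased walk is available through the covering tree (Lubetzky and Peres 2016). Theorem 2 and Corollary 1 need only a spectral bound, and we know of no earlier result with the sharp rate in this generality.

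The value $2g\theta$ at the endpoint $a=\theta$ is the entropy lower bound of Gouëzel, Mathéus, and Maucourant (2015) for symmetric walks on groups. The symmetrization and convexity step in Lemma 3 is in the spirit of their inequalities and of the weighted estimates of Agmon (1982). The last step of the proof of Theorem 2 is Cramér's change of measure, with a different tilt at each stage.

## 5 Numerical Values

The table evaluates (2) and (3). These are worst-case asymptotic constants, and we report no training experiments. In terms of sequential depth, the ratios should be halved to account for the round of retries.

| $\delta$ | $K/\log R$ necessary for MCLV-$K$ | $K/\log R$ sufficient for RT-$K$ | Ratio |
|---|---|---|---|
| 0.5 | 0.721 | 0.142 | 5.1 |
| 0.1 | 4.75 | 0.382 | 12.4 |
| 0.01 | 49.7 | 2.26 | 22.0 |
| 0.001 | 500 | 21.6 | 23.2 |

## 6 Conclusions

The bias caused by capping tours can be removed exactly by further capped runs. To exponential order, the resulting weights extract as much from the visited states as any method can. We leave open the optimal exponent for estimating $Z$ alone, and the optimal exponents for algorithms that branch repeatedly to reach new states.

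## 7 Appendix

### Proof of Theorem 1

Let $x\notin S$ and $t\ge1$. Reversing each path from $S$ to $x$ gives

$$\mathbb P(X_t=x,\ \xi>t)=\mu\,\pi(x)\,\mathbb P_x(\tau=t). \tag{4}$$

Averaging over $t\le K$ yields $\mathbb P(Y=x)=\mu\pi(x)q(x)/K$. Given $Y=x$, the variable $G$ is geometric with mean $1/q(x)$. Hence

$$\mathbb E[KGf(Y)]=\mu\sum_{x\notin S}\pi(x)f(x).$$

The term $\mathbb Ef(X_0)$ supplies the same sum over $S$, and $Z_S\mu=Z$. The expected number of sweeps is at most $\mathbb E\xi+K\,\mathbb EG=\mu+(\mu-1)$. ∎

### Proof of Lemma 1

A geometric variable with parameter $q$ satisfies

$$q\,\mathbb EG_m=1-(1-q)^m,\qquad q\,\mathbb EG_m^2\le\min\{2/q,m\}.$$

With limit $m$, the expected weight of any state $x$ is therefore $\mu\pi(x)\big(1-(1-q(x))^m\big)$.

An accepted state has law proportional to this weight, which is within distance $b(m)$ of $\pi$. Each tour accepts with probability at least $1/(1+Km)$. This proves the sampling bound.

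The estimator with limit $m$ has bias at most $Zb(m)$. Raising the limit changes it by at most $Zb(m)$ in $L^1$. Also $\mathbb E(KG_m)^2\le2\mu KV(m)$, so its standard deviation is at most $Z_S(1+\sqrt{2\mu KV(m)})/\sqrt R$. Add these three errors and use $Z_S\le Z_S\sqrt\mu\le Z$. ∎

### Proof of Theorem 2

Put $\lambda=\sqrt{1-\theta^2}=1/\cosh g$. For $\sigma>0$, define $\psi(\sigma)>0$ by

$$\cosh(g+\psi(\sigma))=e^\sigma\cosh g .$$

The function $\psi$ is continuous and increasing, tends to $0$ at $0$, and satisfies $\psi(\sigma)\le\sigma+\log2$. A $\pm1$ variable with mean $\theta$ has moment generating function $\cosh(g+z)/\cosh g$, and $I$ is the Legendre transform of its logarithm. Taking $z=\psi(\sigma)$ gives

$$a\psi(\sigma)-\sigma\le I(a). \tag{5}$$

For $U\subseteq S^c$, let $T_U=\min\{t\ge0:X_t\notin U\}$.

**Lemma 3 (Negative moments).** *Let $\sigma>0$ and $0<\beta<g/\psi(\sigma)$. There is $C=C(\theta,\sigma,\beta)$ such that, for every chain in Theorem 2 and every $U\subseteq S^c$,*

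$$\sum_{x\in U}\nu(x)\big(\mathbb E_xe^{-\sigma T_U}\big)^{-2\beta}\le C\,\nu(U).$$

*Proof.* Assume $U\neq\emptyset$. Put $\phi(x)=\mathbb E_xe^{-\sigma T_U}\in(0,1]$. Then $M\phi=e^\sigma\phi$ on $U$, and $\phi=1$ off $U$. Set

$$u=\phi^{-\beta},\qquad \Lambda=\sum_{x\in U}\nu(x)u(x)^2,\qquad t=\nu(U)/\Lambda .$$

We must bound $t$ from below.

For each ordered pair $(x,y)$ with at least one entry in $U$, let

$$\omega=\nu(x)M(x,y)u(x)u(y),\qquad z=\log\frac{\phi(y)}{\phi(x)}.$$

Swapping $x$ and $y$ preserves $\omega$ and negates $z$. Also $u(x)/u(y)=e^{\beta z}$. Summing over these pairs, we obtain

$$\begin{aligned}
A_0&:=\sum\omega\le(\lambda+2\sqrt t)\Lambda,\\
A_1&:=\sum\omega\cosh(\beta z)=\sum\nu(x)M(x,y)u(x)^2\ge\Lambda,\\
A_2&:=\sum\omega\cosh((\beta+1)z)=\sum\nu(x)M(x,y)u(x)^2\frac{\phi(y)}{\phi(x)}\le(e^\sigma+t)\Lambda .
\end{aligned}$$

In $A_0$, pairs inside $U$ contribute at most $\lambda\Lambda$ by the spectral hypothesis. The other pairs contribute at most $2\sum_U\nu u\le2\sqrt{\nu(U)\Lambda}$. In $A_2$, pairs with $x\in U$ contribute exactly $e^\sigma\Lambda$. The other pairs have $u(x)=\phi(x)=1$ and $y\in U$, so they contribute at most $\nu(U)$.

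Let $k=1+1/\beta$, and define $\Gamma$ on $[1,\infty)$ by $\Gamma(\cosh y)=\cosh ky$. Its derivative $k\sinh(ky)/\sinh y$ increases with $y$, so $\Gamma$ is convex. The ratio $\Gamma(s)/s$ is also increasing. Jensen's inequality gives $A_2/A_0\ge\Gamma(A_1/A_0)$. Hence $s=A_1/A_0\ge1$ satisfies

$$s\ge\frac1{\lambda+2\sqrt t},\qquad \frac{\Gamma(s)}s\le\frac{A_2}{A_1}\le e^\sigma+t. \tag{6}$$

On the other hand, $g/\beta>\psi(\sigma)$ implies

$$\frac{\Gamma(1/\lambda)}{1/\lambda}=\frac{\cosh(g+g/\beta)}{\cosh g}>e^\sigma .$$

By continuity and monotonicity, (6) fails for all $t$ below a positive constant depending only on $\theta,\sigma,\beta$. ∎

A lower bound on a Laplace transform does not by itself give the sharp probability of returning by a fixed deadline. We therefore split the return into many stages, bound the transform at each stage, and use concentration across stages. All constants below depend only on $\theta,a,\varepsilon$.

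**Step 1: Nested sets.** Choose $\gamma\in(0,1)$ with $2ga(1-\gamma)^4>2ga-\varepsilon$. Choose $\sigma_0>0$ with $\psi(\sigma_0)\le I(a)/a$, and put $\sigma_1=(\sigma_0+1)/(1-a)$. Take a finite grid $\sigma_0=s_0<\dots<s_n=\sigma_1$ with $\psi(s_{i-1})\ge(1-\gamma)\psi(s_i)$.

Write $\chi^U_x(\sigma)=-\log\mathbb E_xe^{-\sigma T_U}$, which is nonnegative and nondecreasing in $\sigma$. For $\ell>0$, define

$$U'=\{x\in U:\ \chi^U_x(\sigma)>\ell\psi(\sigma)\text{ for some }\sigma\in[\sigma_0,\sigma_1]\}.$$

If $x\in U'$, then $\chi_x^U(s_i)>\ell(1-\gamma)\psi(s_i)$ for some $i$. Apply Lemma 3 at $s_i$ with $\beta=(1-\gamma)g/\psi(s_i)$. Markov's inequality and a union bound give

$$\nu(U')\le C'e^{-2g\ell(1-\gamma)^2}\nu(U),$$

where $C'$ does not depend on $\ell$. Fix $\ell$ so large that the right side is at most $e^{-2g\ell(1-\gamma)^3}\nu(U)$.

Set $U_0=S^c$, $U_{j+1}=U_j'$ and $J=\lfloor(1-\gamma)aN/\ell\rfloor$. For large $N$,

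$$\nu(U_J)\le e^{-2g\ell J(1-\gamma)^3}\le e^{-(2ga-\varepsilon)N}.$$

It remains to prove $\mathbb P_x(\tau\le N)\ge e^{-I(a)N}$ for every $x\notin U_J$.

**Step 2: Tilting one stage.** Run the chain from $x$ until it is outside $U_{J-1}$, then until it is outside $U_{J-2}$, and so on. After $J$ stages it is in $S$.

The stage that exits $U_j$ begins at some $y\notin U_{j+1}$. Therefore $\chi=\chi_y^{U_j}$ satisfies $\chi\le\ell\psi$ on $[\sigma_0,\sigma_1]$. This includes the case $y\notin U_j$, in which the stage has duration $0$.

Let $\sigma$ maximize $\chi(\sigma)-\sigma\ell/a$ over $[\sigma_0,\sigma_1]$. The maximum is not at $\sigma_1$, because

$$\chi(\sigma_1)-\frac{\sigma_1\ell}a\le\ell\Big(\sigma_1+\log2-\frac{\sigma_1}a\Big)<-\frac{\sigma_0\ell}a\le\chi(\sigma_0)-\frac{\sigma_0\ell}a.$$

Thus $\chi'(\sigma)\le\ell/a$, with equality unless $\sigma=\sigma_0$.

Let $\Delta$ be the duration of the stage. Change the law of its path by the density $e^L$, where $L=\chi(\sigma)-\sigma\Delta$. Under the new law,

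$$\widetilde{\mathbb E}\Delta=\chi'(\sigma)\le\ell/a,\qquad \widetilde{\mathbb E}L\le\ell I(a)/a. \tag{7}$$

If $\sigma>\sigma_0$, the second inequality follows from $\widetilde{\mathbb E}L\le\ell(\psi(\sigma)-\sigma/a)$ and (5). If $\sigma=\sigma_0$, it follows from $L\le\ell\psi(\sigma_0)$.

Moreover, $\widetilde{\mathbb P}(\Delta\ge t)\le e^{\ell\psi(\sigma_1)-\sigma_0t}$. Hence the second moments of $\Delta$ and $L$ are bounded by a constant.

**Step 3: Combining the stages.** Tilt every stage in this way, according to its starting point. By the strong Markov property, the density of the whole path is $\exp(\sum_jL_j)$. The bounds (7) and the second moment bounds hold conditionally on the preceding stages.

Subtract the conditional means and apply Chebyshev's inequality to the two resulting martingales. For a constant $C''$, the event

$$\sum_j\Delta_j\le\frac{J\ell}a+C''\sqrt J,\qquad \sum_jL_j\le\frac{J\ell I(a)}a+C''\sqrt J$$

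has tilted probability at least $1/2$. Since $J\ell/a\le(1-\gamma)N$, this event implies $\tau\le N$ for large $N$. Undoing the change of measure gives

$$\mathbb P_x(\tau\le N)\ge\tfrac12\,e^{-(1-\gamma)I(a)N-C''\sqrt J}\ge e^{-I(a)N}$$

for large $N$, since $I(a)>0$. ∎

### Proof of Corollary 1

Inner products are in $L^2(\nu)$, and $\lambda=\sqrt{1-\theta^2}$. We may assume $\varepsilon<2ga$. (For larger $\varepsilon$, the hypothesis forces $\nu(A)=\nu(B)=1$ or is impossible.) If $u$ is supported on $U$, then

$$\langle u,Mu\rangle\le\lambda\|u\|^2+\langle u,1\rangle^2\le(\lambda+\nu(U))\|u\|^2 .$$

So Theorem 2 applies with spectral radius $\lambda+\gamma$ whenever $\nu(S^c)\le\gamma$. Let $g',I'$ correspond to this radius. Choose $\gamma>0$ so small that

$$c:=2g'a-\gamma>2ga-\varepsilon/2,\qquad I'(a)<I(a)+\varepsilon/2 .$$

Let $N_0$ be the threshold in Theorem 2 for this radius and error $\gamma$. Put

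$$n_A=\max\Big\{N_0,\Big\lceil\frac{\log(2/\nu(A))}c\Big\rceil\Big\},\qquad u_A=\sum_{t=0}^{n_A}M^t1_A,\qquad \eta_A=\tfrac12\nu(A)e^{-I'(a)n_A}.$$

We claim that $A'=\{u_A\ge\eta_A\}$ has mass greater than $\gamma$. Otherwise, apply Theorem 2 with $S=(A')^c$. Its exceptional set has mass at most $\nu(A)/2$, so reversibility gives the contradiction

$$\eta_A\le\mathbb P_\nu(X_0\in A,\ \tau\le n_A)\le\langle u_A,1_S\rangle<\eta_A .$$

Define $n_B,u_B,\eta_B,B'$ in the same way. Let $\bar M=(\mathrm{Id}+M)/2$. For some $j=j(\lambda,\gamma)$, the spectral gap gives $\langle1_{A'},\bar M^j1_{B'}\rangle\ge\gamma^2/2$. The hypothesis on $\nu(A)\nu(B)$ ensures $n_A+n_B+j\le N$ for large $N$. Therefore

$$\tfrac12\gamma^2\eta_A\eta_B\le\langle u_A,\bar M^ju_B\rangle\le(N+1)^2\max_{t\le N}\langle1_A,M^t1_B\rangle,$$

which proves the corollary for large $N$. ∎

### Proof of Lemma 2

Let $\rho=1-\delta$ and $j=\lfloor K/d\rfloor\ge K/(2d)$. With $\mathsf T_d$ the Chebyshev polynomial, define

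$$P(z)=\frac{\mathsf T_d(2(z/\rho)^j-1)}{\mathsf T_d(y)},\qquad y=2\rho^{-j}-1 .$$

It has degree at most $K$, and $P(1)=1$. Since $\mathsf T_d(y)=\cosh(2d\operatorname{arccosh}\rho^{-j/2})$ and $\operatorname{arccosh}e^s\ge\sqrt{2s}$, we have $|P|\le2e^{-\sqrt{2\delta Kd}}$ on $[0,\rho]$.

The nonzero coefficients of $P$ alternate in sign. Their absolute values therefore sum to

$$\frac{\mathsf T_d(y+2)}{\mathsf T_d(y)}\le\frac{(2y+4)^d}{y^d}\le6^d .$$

If $q(x)<6^{-d}/2$, then $|Q^k1(x)-1|<6^{-d}/2$ for all $k\le K$, and so $P(Q)1(x)\ge1/2$. The matrix $Q$ is the product of a half-sweep operator and its adjoint, so its spectrum lies in $[0,\rho]$. Thus

$$\pi\{q<6^{-d}/2\}\le4\|P(Q)1\|_{L^2(\pi)}^2\le16e^{-\sqrt{8\delta Kd}}.$$

On the remaining states, use $(1-q)^m\le e^{-mq}$. ∎

### Proof of Theorems 3 and 4

**Upper bound for sampling.** Fix $a\in(\theta,a_s)$, so that $I(a)<r$. By (1),

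$$b(m)\le e^{-4gaK+o(K)}+\exp(-me^{-2I(a)K}). \tag{8}$$

For $m=\lceil R/K^3\rceil$, the last term is doubly exponentially small. Also $e^{-R/(1+Km)}\le e^{-K^2/3}$ for large $K$. Apply Lemma 1 and let $a\uparrow a_s$.

**Upper bound for estimation.** Fix $a\in(\theta,1)$ and take $m=\lceil K^2e^{2I(a)K}\rceil$. Since $I(a_e)<r$, we have $m\le R$ when $a$ is close to $a_e$ and $K$ is large. By (8), $b(m)\le e^{-4gaK+o(K)}$.

Choose $\theta=a_0<a_1<\dots<a_n=a$ with $I(a_{i+1})-I(a_i)\le\varepsilon$. Split the sum defining $V(m)$ at the levels $q=e^{-2I(a_i)K}$, and apply (1) at each level with $i\ge1$. This gives

$$V(m)\le e^{2\varepsilon K+o(K)}\max\Big\{1,\ \max_{1\le i\le n}e^{2(I(a_i)-2ga_i)K}\Big\}.$$

The function $s\mapsto I(s)-2gs$ is convex and is negative at $\theta$. On $[\theta,a]$ it is therefore at most $\max\{0,I(a)-2ga\}$. As $\varepsilon$ is arbitrary, Lemma 1 bounds the relative error by

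$$e^{o(K)}\Big(e^{-4gaK}+e^{-rK}+e^{(I(a)-2ga-r)K}\Big).$$

Let $a\to a_e$. If $a_e=\theta$, the third term is at most the second. Otherwise $I(a_e)+2ga_e\le r$, and the third term is at most the first.

For the lower bounds, we realize the biased walk as an RBM.

**Lemma 4 (Extremal RBMs).** *For every $K$ and $a\in(\theta,1]$, there are a model in $\mathcal R_\delta$ and a hidden state $x\notin S$ such that*

$$c\,e^{-4gaK}\le\pi(x)\le Ce^{-4gaK},\qquad \mathbb P(\text{a capped tour visits }x)\le C\pi(x)e^{-2I(a)K}.$$

*Here $c,C>0$ depend only on $\delta$. If $a=1$, the visiting probability can be made arbitrarily small.*

*Proof.* Let $n=2K+2$. Take binary units $y_1,\dots,y_{n-1}$, with odd units hidden and even units visible, and the energy

$$E(y)=2g\sum_{i=1}^{n-1}y_i+B\sum_{i=1}^{n-2}(n-i)(1-y_i)y_{i+1}.$$

Only adjacent units interact, so this is an RBM. Let $S$ consist of the all-zero hidden state. We analyze the limit $B\to\infty$, writing $y_0=1$ and $y_n=0$.

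In the limit, an update sets $y_i=0$ if $y_{i-1}=0$, and sets $y_i=1$ if both neighbors are $1$. In the remaining case, it sets $y_i=1$ with probability $(1-\theta)/2$.

The stationary law concentrates on the strings $1^i0^{n-1-i}$, with weights $e^{-2gi}$. Identify such a string with the edge $\{i,i+1\}$ of the path $\{0,\dots,n\}$. Its even endpoint represents the hidden state, and its odd endpoint represents the visible state. The half-sweep chain is then the walk that steps toward $0$ with probability $(1+\theta)/2$ and reflects at the ends, with $S=\{0\}$.

For this walk killed at $0$, the function $u(i)=e^{gi}$ satisfies $Mu\le u/\cosh g$, strictly at $1$ and $n$. By irreducibility, its spectral radius is strictly less than $\sqrt{1-\delta}$.

We must also check the hidden states outside this path. Call a pair $(y_i,y_{i+1})=(0,1)$ a defect. After the first half-sweep, the left unit of any defect has just been updated. Each later half-sweep removes that defect or moves it one place to the right, and creates no others. So all defects disappear within $n$ half-sweeps. The limiting matrix $Q$ is thus block triangular, with a nilpotent block on the states outside the path. By continuity of eigenvalues, the RBM belongs to $\mathcal R_\delta$ for all large finite $B$.

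Let $x$ be the smallest even vertex greater than $2aK$. In the limit, $\pi(x)$ has the stated order and $\mu\le(1-e^{-2g})^{-1}$. A run that touches $n$ cannot reach $0$ within $2K$ half-sweeps, so reflection at $n$ does not affect $q(x)$. The Chernoff bound with Doob's maximal inequality gives $q(x)\le e^{-2I(a)K}$. If $a=1$, then $x=n$ and $q(x)=0$.

By (4), a capped tour visits $x$ with probability at most $\mu\pi(x)q(x)$. Taking $B$ large and finite completes the proof. ∎

**Lower bound for sampling.** Apply Lemma 4 with $a>a_s$, or with $a=1$ if $a_s=1$. The probability that any of the $R$ tours visits $x$ is $o(\pi(x))$. Any procedure that outputs a visited state therefore has total variation error at least $(1-o(1))\pi(x)$. Let $a\to a_s$.

**Lower bound for estimation.** Apply Lemma 4 with $a>a_e$, or with $a=1$ if $a_e=1$. With probability $1-o(1)$, no tour visits $x$. On that event, the functions $f=1_{\{x\}}$ and $f=-1_{\{x\}}$ give identical observations. Their targets differ by $2Z\pi(x)$, so for one of them the mean relative error is at least $(1-o(1))\pi(x)$. Letting $a\to a_e$ gives the bound $e^{-4ga_eK-o(K)}$.

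The bound $e^{-rK-o(K)}$ is the standard Monte Carlo lower bound. Take an RBM with all parameters zero and very many hidden units, and let $S$ contain all but one hidden state. This model lies in $\mathcal R_\delta$. The estimator sees at most $n=R(K+1)$ values of $f$.

Let the values of $f$ be independent signs, with mean $c/\sqrt n$ under one hypothesis and $-c/\sqrt n$ under the other. The relative entropy between the two laws of the observations is $O(c^2)$. For a small absolute constant $c$, their total variation distance is thus at most $1/2$. As the number of hidden units grows, $F(f)/Z$ converges in probability to $\pm c/\sqrt n$. Hence some $f$ forces mean relative error $\Omega(n^{-1/2})=e^{-rK-o(K)}$. ∎

### Proof of Corollaries 2 and 3

The first claim of Corollary 2 is Theorem 1 applied to each coordinate. The weights are nonnegative, so $|\widehat F(f)|\le\widehat F(1)$ in each coordinate. Consequently

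$$\Big|\frac{\widehat F(f)}{\widehat F(1)}-\frac{F(f)}Z\Big|\le\frac{|\widehat F(1)-Z|}Z+\frac{|\widehat F(f)-F(f)|}Z,$$

which gives the second claim.

For Corollary 3, Theorem 4 gives the rate $R^{-1/2+o(1)}$ exactly when $r\le4ga_e$. We show that this is equivalent to $r\le4ga_*$. Both hold if $r\le4g\theta$, and both fail if $r>4g$. Otherwise put $a=r/(4g)$. Then

$$a\le a_e\iff I(a)+2ga\le4ga\iff a\le a_*,$$

where the last step uses convexity. Since $K/\log R\to1/(2r)$, this proves (3).

As $\theta\to0$, we have $g\sim\theta$ and $I(s\theta)/\theta^2\to(s-1)^2/2$ for each fixed $s\ge1$. By convexity, $a_*/\theta$ tends to the larger root of $(s-1)^2=4s$, which is $3+2\sqrt2$. ∎
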